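# The Clock of Grokking: Isolating the First Layer Doubles the Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient model of grokking keeps the readout of a two-layer network optimal and evolves only the first layer. This is justified when the readout is fast, but after memorization both layers are driven by the same weight decay. We ask what the model gets right when the two layers have equal learning rates. For ReLU networks drifting slowly near a minimum, it follows the correct path at twice the correct speed. We prove this for the nonlinear dynamics, with any number of outputs and with neurons on kinks, and we identify the common path. For one output on the zero-loss manifold, we also compare the linearized dynamics exactly. A mode with true rate $\mu\in(0,1)$ corresponds to two modes whose rates solve $\nu+4/\nu=3+2/\mu$. For small $\mu$, one is close to $2\mu$ and the other to $2/\mu$. Isolating the first layer therefore squares the condition number, up to a constant factor.

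## 1 Introduction

Grokking is generalization that arrives long after the training data have been fitted (Power et al., 2022). Musat (2025) models the intervening period in two steps. First, for small weight decay, the weights descend their own norm along the zero-loss manifold; see also Boursier et al. (2025). Second, the readout is replaced by its optimal value for the current first layer. With $H=\sigma(XW_1)$, this gives the closed equation

$$\dot W_1=X^\top\big((\Lambda\Lambda^\top H)\odot\sigma'(XW_1)\big)-W_1,\qquad \Lambda=(HH^\top)^{-1}Y. \tag{1}$$

Simulations of (1) grok modular addition. We call it the *isolated* dynamics, and we call training of both layers at equal learning rates the *joint* dynamics.

The two steps are in tension. Eliminating the readout presumes that it relaxes quickly. On the zero-loss manifold, however, the only free part of the readout is invisible to the training data, and this part relaxes at the rate of weight decay. Sending the weight decay to zero does not separate the two layers. It is therefore unclear whether (1) describes ordinary training at all. We show that it describes slow motion correctly once its clock is corrected by a factor of two.

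## 2 Our Contributions

We address two questions.

**Q1.** When grokking is slow, does the isolated first layer follow the real one?

**Q2.** How are the relaxation rates of the two dynamics related?

Section 5 answers **Q1** near a tie between competing solutions. All readout learning rates, from equal to infinite, produce the same explicit path. Only the speed changes, and the two extremes differ by a factor of two.

Section 6 answers **Q2**. For any number of outputs, we bound the ratio of corresponding rates with no dependence on the data or the dimension. For one output on the zero-loss manifold, we compute the whole spectrum for every readout learning rate.

**Related Work.** Eliminating a linear layer is the variable projection method of Golub and Pereyra (1973). Analyses such as Marion and Berthier (2023) and Barboni et al. (2025) work with separated learning rates. Yang et al. (2026) compare an optimal readout with equal-rate training by simulation. A single-neuron study (arXiv:2612.27349) notes that moving the readout slows the hidden weight. Kim (2027) computes terminal relaxation rates for joint training. We know of no earlier proof of the nonlinear half-speed law or of the spectral correspondence.

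We borrow several ideas. The description of optimal ReLU networks by a dual certificate and a polytope comes from Bach (2017) and Mishkin and Pilanci (2023). Chizat (2022) proves related local error bounds for smooth features. Entropic paths for multiplicative dynamics appear in Alvarez et al. (2004), and our block decomposition follows Halmos (1969). The factor of two has a linear ancestor in Young's (1954) comparison of the Gauss–Seidel and Jacobi iterations.

## 3 Intuitions from a Toy Model

### 3.1 Grokking One Neuron from Two Samples

Take the inputs $x_\pm=(\cos\phi,\pm\sin\phi)$, labeled by the teacher $2\sigma(x^{(1)})$, where $\sigma$ is the ReLU. The student has three neurons, pointing along $x_+$, $x_-$ and $(1,0)$. The first two memorize one sample each, and the third generalizes.

At $\phi=\pi/3$, the networks

$$(1-z)\big[\sigma(x_+\cdot x)+\sigma(x_-\cdot x)\big]+2z\,\sigma(x^{(1)}),\qquad 0\le z\le1,$$

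all have zero loss and the same minimal norm. At $\phi=\pi/3-\varepsilon$, the third neuron becomes slightly cheaper. Theorem 5.2 then gives, to leading order,

$$\frac{z(t)}{1-z(t)}=\frac{z(0)}{1-z(0)}\,e^{\sqrt3\,\omega\varepsilon t}.$$

Here $\omega=2$ for the joint dynamics and $\omega=4$ for the isolated dynamics. The test error is proportional to $1-z$. If $z(0)$ is small, both dynamics show a plateau followed by a drop, but the isolated plateau is half as long.

### 3.2 Why Two?

Along this segment of solutions, each neuron has input and output weights of equal norm. Moving along it therefore displaces the two layers by equal amounts. Both dynamics descend the same energy, but the isolated dynamics pays for only one of the two displacements.

The real readout is close to optimal, yet its lag cannot be neglected. On the zero-loss manifold, equation (2) below gives $W_2-H^+Y=-P_{\ker H}\dot W_2$ for the joint dynamics. The lag has the same order as the force that drives the motion.

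## 4 Joint and Isolated Dynamics

### 4.1 Architecture

The network is $f(\theta,x)=\sum_{j=1}^N\sigma(w_j\cdot x)\,a_j$, with $w_j\in\mathbb R^d$ and $a_j\in\mathbb R^p$. The $w_j$ are the columns of $W_1$ and the $a_j$ are the rows of $W_2$. The data are $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times p}$. We write

$$h(w)=\sigma(Xw),\qquad F(\theta)=HW_2,\qquad \mathcal L_\lambda=|F(\theta)-Y|^2+\lambda|\theta|^2,$$

where $|\cdot|$ is the Euclidean or Frobenius norm. A *gate* at $w$ is a diagonal matrix with entries $\sigma'(x_i\cdot w)$, where any value in $[0,1]$ is allowed if $x_i\cdot w=0$.

**Definition 4.1 (Trajectory).** Let $\lambda\ge0$ and $\kappa\in[1,\infty]$. A trajectory is an absolutely continuous curve $\theta(t)$, with measurable gates $D_j(t)$ and multiplier $\Lambda(t)\in\mathbb R^{n\times p}$, such that almost everywhere

$$\dot w_j=X^\top D_j\Lambda a_j-w_j,\qquad \kappa^{-1}\dot a_j=\Lambda^\top h(w_j)-a_j,\qquad \lambda\Lambda=Y-F(\theta). \tag{2}$$

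For $\lambda>0$, this is gradient flow on $\mathcal L_\lambda$, with time in units of $1/(2\lambda)$ and relative readout learning rate $\kappa$. For $\lambda=0$, it is norm minimization on the zero-loss set.

The joint dynamics is $\kappa=1$. The isolated dynamics is $\kappa=\infty$: then $W_2=H^\top\Lambda$ and $(HH^\top+\lambda I)\Lambda=Y$, which gives (1) at $\lambda=0$. Trajectories need not be unique at kinks, and our results hold for all of them.

### 4.2 Theoretical Setup

Given $\Lambda_*\in\mathbb R^{n\times p}$, put $g(w)=\Lambda_*^\top h(w)$. A unit vector $u$ is a *peak* if $|g(u)|=1$ and $|g(w)|<1$ for all other unit vectors $w$ near $u$.

**Definition 4.2 (Tie).** A tie consists of $\Lambda_*$ and peaks $u_1,\dots,u_N$, not necessarily distinct, with the following property. Setting

$$v_j=g(u_j),\qquad A_j=h(u_j)v_j^\top,\qquad F_*=Y-\lambda\Lambda_*,$$

the set $\mathcal P=\{m\ge0:\sum_jm_jA_j=F_*\}$ contains a vector with positive entries. We write $\theta[m]=(\sqrt{m_j}\,u_j,\sqrt{m_j}\,v_j)_{j\le N}$.

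Since $\langle\Lambda_*,A_j\rangle=1$, the sum $\sum_jm_j$ is constant on $\mathcal P$. Thus $\mathcal P$ is a polytope, possibly a single point. Its networks share their norm and training outputs, but can differ on test inputs. This formalizes the competition between equally efficient circuits proposed by Varma et al. (2023). The toy model is a tie with $\Lambda_*=(1,1)^\top$.

Let $I_j=\{i:x_i\cdot u_j=0\}$ index the kinks of neuron $j$. Let $V_j=\{w:x_i\cdot w=0\text{ for }i\in I_j\}$, and call $\mathcal F=\prod_j(V_j\times\mathbb R^p)$ the *stratum*. For positive $m\in\mathcal P$, the restriction of $F$ to $\mathcal F$ is bilinear near $\theta[m]$. Denote its derivative there by $J_*$.

**Assumption 4.3 (Regularity).** Either $\lambda>0$, or $J_*$ is onto.

This condition does not depend on the positive vector $m$. It holds whenever $HH^\top$ is invertible, as (1) requires. We assume it throughout.

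For one output, local minima are automatically of this form.

**Proposition 4.4.** *Let $p=1$. Let $\theta$ be a local minimizer of $\mathcal L_\lambda$ with $\lambda>0$, or of the norm on the zero-loss set with $HH^\top$ invertible. If no $w_j$ vanishes, then $\theta=\theta[m]$ for some tie and some positive $m\in\mathcal P$.*

*Proof.* The problem is convex in $W_2$, so $W_2=H^\top\Lambda_*$ with $\Lambda_*=(HH^\top+\lambda I)^{-1}Y$. In particular $a_j=g(w_j)$ and $F(\theta)=F_*$. The optimal readout is continuous in $W_1$, so $W_1$ locally minimizes

$$|W_1|^2+Y^\top(HH^\top+\lambda I)^{-1}Y.$$

One-sided differentiation in $w_j$ gives $a_j\,g'(w_j;\Delta)\le w_j\cdot\Delta$ for every $\Delta$. Taking $\Delta=\pm w_j$ gives $a_j^2=|w_j|^2$. Since $g$ is piecewise linear, it follows that $|g(w)|\le u_j\cdot w$ near $w_j$, where $u_j=w_j/|w_j|$. Hence $u_j$ is a peak, and we take $m_j=|w_j|^2$. ∎

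## 5 Slow Drift Along a Tie

We break the tie by changing the data.

**Definition 5.1 (Perturbation).** The data $(\hat X,\hat Y)$ are an $\varepsilon$-perturbation if $|\hat X-X|\le\varepsilon$, $|\hat Y-Y|\le\varepsilon$, and there are matrices $L_j$ with

$$|L_j-I|\le\varepsilon,\qquad L_j^\top\hat x_i=x_i\quad(i\in I_j).$$

The last condition is empty for a neuron with no kinks. Up to a constant factor in $\varepsilon$, it holds for every small perturbation when the inputs in each $I_j$ are linearly independent. It also holds for every small linear distortion of arbitrary inputs.

Put $\hat u_j=L_ju_j/|L_ju_j|$. The extra cost of neuron $j$ is

$$c_j=1-\big\langle v_j,\Lambda_*^\top\sigma(\hat X\hat u_j)\big\rangle=O(\varepsilon).$$

For a positive $m^0\in\mathcal P$, define the path

$$m(\tau)=\arg\min_{m\in\mathcal P}\ \Big\{\tau\langle c,m\rangle+\sum_j\Big(m_j\log\frac{m_j}{m_j^0}-m_j\Big)\Big\}. \tag{3}$$

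It starts at $m^0$ and does not involve $\kappa$.

**Theorem 5.2 (One Path, Different Clocks).** *Fix a tie, a positive $m^0\in\mathcal P$, and $T>0$. There are $C,\eta_0>0$ such that the following holds whenever $\delta+\varepsilon\le\eta_0$. For every $\varepsilon$-perturbation, every $\kappa\in[1,\infty]$, and every trajectory for the perturbed data with $|\theta(0)-\theta[m^0]|\le\delta$,*

$$\big|\theta(t)-\theta[m(\omega t)]\big|\le C\sqrt{\delta+\varepsilon},\qquad \omega=\frac4{1+\kappa^{-1}},$$

*at all times $t\le T/\varepsilon$ at which the trajectory is defined.*

*Proof sketch.* Homogeneity gives an exact equation for $\log(|w_j|^2+|a_j|^2/\kappa)$. Its errors are quadratic in $\varepsilon$, in $\Lambda-\Lambda_*$, and in the distance from the tie. We bound their time integral by the energy dissipated, which is $O(\delta+\varepsilon)$. The integrated equation is then an approximate optimality condition for (3). Appendix A gives the full proof.

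**Corollary 5.3 (Half Speed).** *Suppose also that $HH^\top+\lambda I$ is invertible at $\theta[m^0]$. Start a joint trajectory within $\delta$ of $\theta[m^0]$, and an isolated trajectory from the same first layer. Then, for $t\le T/\varepsilon$,*

$$\big|\theta^{\rm iso}(t)-\theta^{\rm joint}(2t)\big|\le C\sqrt{\delta+\varepsilon}.$$

*Proof.* The optimal readout is locally Lipschitz in $W_1$ and in the data, so the isolated trajectory starts within $O(\delta+\varepsilon)$ of $\theta[m^0]$. Apply Theorem 5.2 with horizon $2T$, for $\omega=4$ and $\omega=2$. ∎

**Remark 5.4.** The estimate concerns all the weights, so it transfers to every test prediction. No increase of the readout learning rate can shorten this phase by more than a factor of two, to leading order.

## 6 Relaxation Rates

### 6.1 Setup

We return to the unperturbed data and linearize at $\theta[m]$, with $m$ positive, along the stratum. Gates at kinks contribute only forces normal to $\mathcal F$, so motion within $\mathcal F$ is a smooth gradient flow.

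Let $B_j$ be the linear map on $V_j$ that agrees with $g$ near $u_j$. For a displacement $\Delta=(\Delta^w,\Delta^a)\in\mathcal F$, the Hessian and the metric are

$$\mathcal Q(\Delta)=|\Delta|^2-2\sum_j\langle\Delta_j^a,B_j\Delta_j^w\rangle+\lambda^{-1}|J_*\Delta|^2,\qquad G_\kappa(\Delta)=|\Delta^w|^2+\kappa^{-1}|\Delta^a|^2.$$

For $\lambda=0$, we omit the last term of $\mathcal Q$ and restrict to $\ker J_*$. The *rates* are the min–max values of $\mathcal Q/G_\kappa$. Write $\mu_1\le\mu_2\le\cdots$ for the joint rates and $\nu_1\le\nu_2\le\cdots$ for the isolated rates, allowing $\infty$.

When $HH^\top+\lambda I$ is invertible, minimizing $\mathcal Q$ over $\Delta^a$ gives the Hessian of the isolated cost. The finite $\nu_k$ are its eigenvalues.

### 6.2 Any Number of Outputs

**Theorem 6.1 (Slow Modes Double).** *For all $p$ and $\lambda\ge0$, and every $k$ with $\mu_k<1$,*

$$\frac{2\mu_k}{1+\sqrt{\mu_k(2-\mu_k)}}\le\nu_k\le\frac{2\mu_k}{1-\sqrt{\mu_k(2-\mu_k)}}.$$

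*Proof.* The vector $u_j$ locally maximizes the Rayleigh quotient $|B_jw|^2/|w|^2$ on $V_j$. Such a maximum is global, so $\|B_j\|_{\rm op}=1$. For a unit vector $\Delta$, this gives

$$x:=\mathcal Q(\Delta)\ge1-2|\Delta^w||\Delta^a|\ge0.$$

If $x<1$, then

$$(2|\Delta^w|^2-1)^2=1-4|\Delta^w|^2|\Delta^a|^2\le x(2-x).$$

Hence $\mathcal Q(\Delta)/|\Delta^w|^2$ lies between the values $2x/(1\pm\sqrt{x(2-x)})$. Both are increasing in $x\in[0,1)$, and the smaller is below $1$. If $x\ge1$, the quotient is at least $1$. The min–max principle now gives the claim. ∎

### 6.3 An Exact Law for One Output

Let $K=J_*J_*^\top$ be the tangent kernel along the stratum.

**Theorem 6.2 (Reciprocal Rates).** *Let $p=1$ and $\lambda=0$. The eigenvalues of the $N\times N$ matrix $2H^\top K^{-1}H$ lie in $[0,1]$. The space $\ker J_*$ splits, independently of $\kappa$, into one invariant block for each eigenvalue $\mu$ and a remainder on which every rate is $1$.*

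*If $\mu=1$, the block is a line with rate $4/(1+\kappa^{-1})$. If $\mu<1$, it is a plane whose rates $\nu$ solve*

$$\Big(\kappa^{-1}+\frac{1-\kappa^{-1}}2\mu\Big)\nu^2-\Big(1+\kappa^{-1}+\frac{3-\kappa^{-1}}2\mu\Big)\nu+2\mu=0. \tag{4}$$

*On such a plane the joint rates are $\mu$ and $2$. The isolated rates are $0$ and $\infty$ if $\mu=0$, and otherwise they are the two roots of*

$$\nu+\frac4\nu=3+\frac2\mu. \tag{5}$$

*Proof sketch.* Separate the rotation, growth and rebalancing of each neuron. The zero-loss constraint couples rotation to growth, and the singular vectors of this coupling give the blocks. Appendix B contains the computation.

The joint rate $2$ is the familiar decay of imbalance between layers (Kunin et al., 2021). The smaller root of (5) lies in $(0,1)$ and satisfies

$$\nu/\mu=(\nu^2-3\nu+4)/2.$$

This ratio decreases strictly from $2$ to $1$ as $\mu$ increases from $0$ to $1$. No single correction of the clock fits modes of different speeds, so the restriction to slow motion is essential.

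**Corollary 6.3 (The Price of Isolation).** *In Theorem 6.2, suppose that $HH^\top$ is invertible and that the smallest positive joint rate $\mu$ is below $1$. Let $\nu$ be the smaller root of (5).*

1. *The ratio of the largest to the smallest positive rate is $2/\mu$ for the joint dynamics. For the isolated dynamics, counting finite rates, it is $4/\nu^2>\mu^{-2}$.*
2. *The product of the finite positive isolated rates is $4^n$, whatever the data.*
3. *If no neuron is on a kink, Euler's method for (1) is linearly unstable for step sizes above $\nu/2$. At any smaller step size, the slowest decaying mode loses less than a fraction $2\mu^2$ per step.*

*Proof.* The roots of (5) have product $4$ and move apart as $\mu$ decreases. Hence the extreme finite positive isolated rates are $\nu<2\mu$ and $4/\nu$. This proves the first and third claims. Exactly $n$ eigenvalues of $2H^\top K^{-1}H$ are positive, and each of their blocks contributes a factor $4$. This proves the second. ∎

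Small $\mu$ already occurs in the toy model. Take $\phi=\pi/3$, delete the neuron along $x_-$, give the others masses $b$ and $1$, and choose the labels they produce. The generalized eigenvalues of $(2HH^\top,K)$ are then $1$ and $\mu=2b/(3+5b)$.

Variable projection is known to improve conditioning relative to unconstrained training (Sjöberg and Viberg, 1997). Corollary 6.3 shows that it has the opposite effect relative to training on the zero-loss manifold.

## 7 Conclusion

The isolated dynamics can describe equal-rate training without any separation between the layers. It traces the slow drift along a tie correctly, at twice the speed. For one output on the zero-loss manifold, it also pairs each slow relaxation mode with a fast mode that real training does not have.

**Limitations.** The results concern two-layer ReLU networks near minima at which no neuron vanishes, and Theorem 5.2 covers times of order $1/\varepsilon$. They do not cover the approach from a random initialization, and hence do not describe the whole modular-addition run of Musat (2025). The exact law (5) requires one output and $\lambda=0$.

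## References

- Alvarez, Bolte, Brahic (2004). Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.*
- Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- Barboni, Peyré, Vialard (2025). Ultra-fast feature learning for the training of two-layer neural networks in the two-timescale regime. Preprint.
- Boursier, Pesme, Dragomir (2025). A theoretical framework for grokking. arXiv:2505.20172.
- Chizat (2022). Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.*
- Golub, Pereyra (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*
- Halmos (1969). Two subspaces. *Trans. AMS*.
- *Hysteretic dynamics of nonlinear learning in neural networks* (2026). arXiv:2612.27349.
- Kim (2027). Grokking on interpolation fibers. arXiv:2612.44264.
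- Kunin et al. (2021). Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*.
- Marion, Berthier (2023). Leveraging the two-timescale regime to demonstrate convergence of neural networks. *NeurIPS*.
- Mishkin, Pilanci (2023). Optimal sets and solution paths of ReLU networks. *ICML*.
- Musat (2025). The geometry of grokking: norm minimization on the zero-loss manifold. arXiv:2511.01938.
- Power et al. (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
- Sjöberg, Viberg (1997). Separable non-linear least-squares minimization: possible improvements for neural net fitting. *IEEE NNSP*.
- Varma et al. (2023). Explaining grokking through circuit efficiency. arXiv:2309.02390.
- Yang, Saxe, Latham (2026). How are linear representations learned? arXiv:2607.08843.
- Young (1954). Iterative methods for solving partial difference equations of elliptic type. *Trans. AMS*.

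## A Proof of Theorem 5.2 (One Path, Different Clocks)

Constants depend only on the unperturbed data, $\lambda$, the tie, $m^0$ and $T$. In particular, they do not depend on $\kappa$. Put $\eta=\delta+\varepsilon$.

The objective in (3) is strictly convex. Its minimizer is positive, since $\mathcal P$ contains a positive vector and $x\log x$ has slope $-\infty$ at zero. It therefore satisfies

$$\log m_j(\tau)=\log m_j^0-\tau c_j+\langle\zeta,A_j\rangle \tag{6}$$

for some matrix $\zeta$. The minimizer depends continuously on $\tau c$, which is bounded for $\tau\le4T/\varepsilon$. Thus all relevant paths lie in a fixed compact set $\mathcal K\subset\mathcal P$ of positive vectors. We work in a small open neighborhood $U$ of $\theta[\mathcal K]$, and show at the end that the trajectory stays there.

### A.1 Geometry of a Peak

Define

$$q(w,a)=|w|^2+|a|^2-2\langle a,g(w)\rangle=|a-g(w)|^2+|w|^2-|g(w)|^2.$$

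Near the ray $\mathbb R_+(u_j,v_j)$, this function is nonnegative and vanishes only on the ray. For a gate $D$, let $Q_D$ be the symmetric matrix of the form $|w|^2+|a|^2-2a^\top\Lambda_*^\top DXw$. This form equals $q(w,a)$ when $D$ is a gate at $w$.

**Lemma A.1.** *Let $y$ lie in a fixed compact part of the open ray. Let $\Delta$ be small, and let $D$ be a gate at $y+\Delta$. Then:*

1. *$\langle\Delta,Q_D(y+\Delta)\rangle\ge q(y+\Delta)/3$;*
2. *$q(y+\Delta)\ge C^{-1}\operatorname{dist}\big(y+\Delta,\mathbb R_+(u_j,v_j)\big)^2$;*
3. *$Q_Dy$ is orthogonal to $V_j\times\mathbb R^p$.*

*Proof.* Choose a fixed small radius $r$. For $s\ge0$ with $s|\Delta|\le r$, the matrix $D$ is a gate at $y+s\Delta$. Indeed, preactivations indexed by $I_j$ are proportional to $s$, and the others do not change sign. Therefore

$$0\le q(y+s\Delta)=2s\ell+s^2b,\qquad \ell=\langle y,Q_D\Delta\rangle,\quad b=\langle\Delta,Q_D\Delta\rangle.$$

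Letting $s\to0$ gives $\ell\ge0$. Taking $s=4$ gives $b\ge-\ell/2$, so $q(y+\Delta)\ge3\ell/2$. Hence

$$\langle\Delta,Q_D(y+\Delta)\rangle=q(y+\Delta)-\ell\ge q(y+\Delta)/3.$$

For the second claim, take $y$ to be the nearest point of the ray, so that $\Delta$ is orthogonal to the ray. Since $\ell\ge0$, the quotient $q(y+s\Delta)/s^2$ is nonincreasing in $s$. Compare $s=1$ with $s=r/|\Delta|$. At the latter point, $q$ is bounded below by compactness.

For the third claim, let $\Delta'\in V_j\times\mathbb R^p$. The number $\langle y,Q_D\Delta'\rangle$ does not depend on the entries of $D$ indexed by $I_j$. The inequality $\ell\ge0$, applied to small multiples of $\Delta'$ and $-\Delta'$, shows that it vanishes. ∎

### A.2 Straightening the Kinks

Hats denote quantities for the perturbed data. Put $\tilde w_j=L_j^{-1}w_j$ and $\tilde\theta=(\tilde w_j,a_j)_j$. We assume $\tilde\theta\in U$.

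The rows of $\hat XL_j-X$ indexed by $I_j$ vanish, and the remaining preactivations are bounded away from zero. Hence $D_j$ is also a gate at $\tilde w_j$ for the original data, and

$$D_j\hat XL_j=D_jX+M_j,\qquad \hat h(w_j)=h(\tilde w_j)+M_j\tilde w_j. \tag{7}$$

Here $M_j=D_j(\hat XL_j-X)$ is independent of time and has norm $O(\varepsilon)$.

Let $\rho$ collect the right-hand sides of the first two equations in (2), for the perturbed data. Set

$$\xi=\Lambda-\Lambda_*,\qquad \bar q=\sum_jq(\tilde\theta_j),\qquad Q=\bigoplus_jQ_{D_j}.$$

Let $J$ be the Jacobian of $F$ at $\tilde\theta$, computed with the gates $D_j$. Then $J^\top\Lambda_*-\tilde\theta=-Q\tilde\theta$. Multiplying the first equation in (2) by $L_j^\top$ and using (7), we obtain

$$J^\top\xi-Q\tilde\theta=O(|\rho|+\varepsilon+\varepsilon|\xi|), \tag{8}$$

$$F(\tilde\theta)-F_*=-\lambda\xi+O(\varepsilon). \tag{9}$$

Let $\theta[\bar m]$ be the neuronwise projection of $\tilde\theta$ onto the rays. Let $m^\circ$ be the projection of $\bar m$ onto the affine space $\{m:\sum_jm_jA_j=F_*\}$. For small $U$, both $\bar m$ and $m^\circ$ are close to $\mathcal K$, and hence uniformly positive. Lemma A.1(2) and (9) give

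$$|\tilde\theta-\theta[\bar m]|\le C\sqrt{\bar q},\qquad |\bar m-m^\circ|\le C(\sqrt{\bar q}+\lambda|\xi|+\varepsilon). \tag{10}$$

### A.3 An Error Bound

**Lemma A.2.** *If $U$ and $\varepsilon$ are small enough, then $\bar q+|\xi|^2\le C(|\rho|^2+\varepsilon^2)$.*

*Proof.* Set

$$\Delta=\tilde\theta-\theta[m^\circ],\qquad Z=\sqrt{\bar q}+\sqrt\lambda\,|\xi|,\qquad e=|\rho|+\varepsilon.$$

By (10), $|\Delta|\le C(Z+\varepsilon)$. Also, $|\Delta|$ can be made uniformly small by shrinking $U$.

We first claim that $|\xi|\le C(Z+e)$. This is immediate for $\lambda>0$. For $\lambda=0$, project (8) onto $\mathcal F$. By Lemma A.1(3), the projection of $Q\tilde\theta$ equals that of $Q\Delta$. The restriction $J|_{\mathcal F}$ does not depend on the gates at kinks and is within $O(|\Delta|)$ of $J_*$ at $\theta[m^\circ]$. By Assumption 4.3, it is uniformly surjective. Thus $|\xi|\le C(|\Delta|+e+\varepsilon|\xi|)$, which proves the claim.

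The gates $D_j$ are valid at both $\tilde\theta$ and $\theta[m^\circ]$. Bilinearity and (9) therefore give

$$J\Delta=F(\tilde\theta)-F_*+O(|\Delta|^2)=-\lambda\xi+O(\varepsilon+|\Delta|^2).$$

Take the inner product of (8) with $\Delta$ and apply Lemma A.1(1). We get

$$\bar q/3+\lambda|\xi|^2\le C|\xi|(\varepsilon+|\Delta|^2)+C|\Delta|\,e.$$

Substituting the bounds on $|\xi|$ and $|\Delta|$ yields

$$Z^2\le C(Z+e)e+C|\Delta|(Z+e)^2.$$

For small $|\Delta|$, this implies $Z\le Ce$, and then $|\xi|\le Ce$. ∎

### A.4 Dissipation

Let $\mathcal E=\frac12|\theta|^2+\frac\lambda2|\Lambda|^2$. An absolutely continuous function has zero derivative almost everywhere on its zero set. Consequently $\frac d{dt}\hat h(w_j)=D_j\hat X\dot w_j$ almost everywhere, whichever gates are used. If $\lambda=0$, we also have $\frac d{dt}\hat F=0$. In either case,

$$\dot{\mathcal E}=-\langle\rho,\dot\theta\rangle\le-|\rho|^2.$$

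The inequality uses $\kappa\ge1$. For $\kappa=\infty$, the readout part of $\rho$ is zero.

By definition, $|\tilde\theta|^2=\bar q+2\langle\Lambda_*,F(\tilde\theta)\rangle$. Together with (9), this gives

$$\mathcal E=\langle\Lambda_*,F_*\rangle+\tfrac\lambda2|\Lambda_*|^2+\tfrac12\bar q+\tfrac\lambda2|\xi|^2+O(\varepsilon).$$

Initially $\bar q+\lambda|\xi|^2=O(\eta)$, by (9) and the Lipschitz continuity of $q$. Since $\bar q\ge0$ in $U$, the energy can fall by at most $O(\eta)$. Using Lemma A.2 and $t\le T/\varepsilon$, we conclude that

$$\bar q(t)+\lambda|\xi(t)|^2\le C\eta,\qquad \int_0^t(\bar q+|\xi|^2+\varepsilon^2)\,ds\le C\eta. \tag{11}$$

### A.5 The Masses

Put $S_j=|w_j|^2+\kappa^{-1}|a_j|^2$. Equation (2) gives the exact identity

$$\tfrac12\dot S_j=2\langle\Lambda,\hat h(w_j)a_j^\top\rangle-|\theta_j|^2=2\langle\xi,\hat h(w_j)a_j^\top\rangle-q(\tilde\theta_j)-\beta_j(\tilde\theta_j),$$

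where, by (7),

$$\beta_j(w,a)=|L_jw|^2-|w|^2-2a^\top\Lambda_*^\top M_jw.$$

This is a quadratic form with coefficients $O(\varepsilon)$. Writing $l=|L_ju_j|$ and using $q(u_j,v_j)=0$, we find

$$\beta_j(u_j,v_j)=l^2+1-2l(1-c_j)=2c_j+O(\varepsilon^2).$$

The first estimate in (10) now gives

$$\begin{aligned}
\beta_j(\tilde\theta_j)&=2\bar m_jc_j+O(\varepsilon\sqrt{\bar q}+\varepsilon^2),\\
\hat h(w_j)a_j^\top&=\bar m_jA_j+O(\sqrt{\bar q}+\varepsilon),\\
S_j&=(1+\kappa^{-1})\bar m_j+O(\sqrt{\bar q}+\varepsilon).
\end{aligned}$$

Dividing the exact identity by $S_j/2$, we obtain

$$\frac d{dt}\log S_j=\omega\big(\langle\xi,A_j\rangle-c_j\big)+O(\bar q+|\xi|^2+\varepsilon^2).$$

Integrate this and apply (10) and (11). With $\Xi=\omega\int_0^t\xi\,ds$, the result is

$$\log m_j^\circ(t)=\log m_j^0-\omega tc_j+\langle\Xi,A_j\rangle+O(\sqrt\eta).$$

Let $m=m(\omega t)$. Subtract (6), multiply by $m_j^\circ-m_j$, and sum over $j$. The terms involving $A_j$ cancel because $m^\circ,m\in\mathcal P$. Since $\mathcal P$ is bounded,

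$$C^{-1}|m^\circ-m|^2\le\sum_j(\log m_j^\circ-\log m_j)(m_j^\circ-m_j)\le C\sqrt\eta\,|m^\circ-m|.$$

Thus $|m^\circ-m|\le C\sqrt\eta$. By (10) and (11),

$$|\tilde\theta(t)-\theta[m(\omega t)]|\le C\sqrt\eta.$$

This holds up to the first exit from $U$. For small $\eta_0$, it keeps $\tilde\theta$ away from the boundary of $U$, so no exit occurs before time $T/\varepsilon$. Finally $|\theta-\tilde\theta|=O(\varepsilon)$, which proves the theorem. ∎

## B Proof of Theorem 6.2 (Reciprocal Rates)

For one output, $v_j=\pm1$. Since $u_j$ is a peak, $B_jw=v_j\,u_j\cdot w$ on $V_j$. Write

$$\Delta_j^w=r_ju_j+\tau_j,\qquad \Delta_j^a=v_j\alpha_j,\qquad \tau_j\in V_j\cap u_j^\perp.$$

The growth coordinate is $s=(r+\alpha)/\sqrt2$ and the rebalancing coordinate is $b=(r-\alpha)/\sqrt2$. Then

$$\mathcal Q=|\tau|^2+2|b|^2,\qquad G_\kappa=|\tau|^2+\tfrac12|s+b|^2+\tfrac1{2\kappa}|s-b|^2. \tag{12}$$

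Put $\tilde H=H\operatorname{diag}(v_1,\dots,v_N)$. By homogeneity, $r_j$ and $\alpha_j$ have the same effect on the outputs. Hence, for some linear map $J_\tau$,

$$J_*\Delta=\sqrt2\,\tilde Hs+J_\tau\tau,\qquad K=2HH^\top+J_\tau J_\tau^\top.$$

In particular, $b$ is unconstrained.

Let $P$ be the orthogonal projection onto $\mathcal T=\{(s,\tau):\sqrt2\tilde Hs+J_\tau\tau=0\}$. Its $s$-block is $I-2\tilde H^\top K^{-1}\tilde H$. Therefore $2\tilde H^\top K^{-1}\tilde H$, which is similar to $2H^\top K^{-1}H$, has its eigenvalues in $[0,1]$.

Choose an orthonormal eigenbasis $e_1,\dots,e_N$ of this matrix, with eigenvalues $\mu^{(1)},\dots,\mu^{(N)}$. Define

$$z_k=P(e_k,0)=\big((1-\mu^{(k)})e_k,\ \tau^{(k)}\big).$$

Since $P$ is an orthogonal projection,

$$\langle z_k,z_l\rangle=(1-\mu^{(k)})\delta_{kl},\qquad \langle\tau^{(k)},\tau^{(l)}\rangle=\mu^{(k)}(1-\mu^{(k)})\delta_{kl}.$$

The $k$-th block is spanned by $z_k$ and the direction $b=e_k$. By (12), distinct blocks are orthogonal for $\mathcal Q$ and for every $G_\kappa$.

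A vector of $\mathcal T$ that is orthogonal to all the $z_k$ has $s=0$, and its $\tau$-component is orthogonal to every $\tau^{(k)}$. These vectors, with $b=0$, form the remainder. On it, $\mathcal Q=G_\kappa=|\tau|^2$, so every rate is $1$.

Fix a block and write $\mu=\mu^{(k)}$. If $\mu=1$, then $z_k=0$, and (12) gives the single rate $4/(1+\kappa^{-1})$. If $\mu<1$, use the coordinates $(s,\tau)=x\,z_k/\sqrt{1-\mu}$ and $b=y\,e_k$. Then

$$\mathcal Q=\mu x^2+2y^2,\qquad G_\kappa=\mu x^2+\tfrac12\big(\sqrt{1-\mu}\,x+y\big)^2+\tfrac1{2\kappa}\big(\sqrt{1-\mu}\,x-y\big)^2.$$

Expanding $\det(\mathcal Q-\nu G_\kappa)=0$ gives (4). For $\kappa=1$, it factors as $(\nu-\mu)(\nu-2)=0$. For $\kappa=\infty$, it reads

$$\mu\nu^2-(2+3\mu)\nu+4\mu=0.$$

This is (5) when $\mu>0$. When $\mu=0$, the form $G_\infty$ has rank one, and the rates are $0$ and $\infty$. ∎
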